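# Band Sharing in Neural Additive Experts: The Expert-Variation Penalty Charges Interactions to Every Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

A Neural Additive Expert (NAE) gives each feature several experts and plots the range of their outputs as a band, which is read as that feature's interaction strength. Many NAEs compute the same predictor, so the training penalty decides which band displays an interaction. We show that it spreads interactions over all features, including irrelevant ones. For every distribution and loss, in an optimal NAE with enough experts, no mean band width exceeds $2+\sqrt3$ times the root-mean-square width of any other band. With two features and squared loss, the mean widths are equal, and each width is a rescaled plot of the model's absolute error. With four experts, a three-way product gives its three factors and every noise feature exactly the same width. With any fixed number $K\ge2$ of experts, appended noise columns absorb any interaction. Finally, raising the penalty can lower the additivity score on $n$ features from nearly $1-1/n$ to nearly $0$. This disproves the monotonicity claimed for NAEs.

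## 1 INTRODUCTION

Generalized additive models (GAMs) explain a prediction with one curve per feature (Hastie and Tibshirani, 1986; Agarwal et al., 2021). Pairwise terms improve their accuracy but multiply the number of plots (Lou et al., 2013). Xiong, Sinha and Zhang (2026) introduced Neural Additive Experts to keep one plot per feature while allowing interactions. Each feature has several expert curves, mixed by a gate that sees the whole input. The highest and lowest curves enclose a band that is presented as a measure of interaction strength. A penalty on the variance of the experts narrows the bands.

Since every gate sees every feature, the experts of one feature can compute an interaction among other features. The loss cannot detect this, and the choice is left to the penalty. We therefore ask: *to which features does the penalty assign an interaction?*

It assigns a share to all of them. The penalty is quadratic, so several narrow bands are cheaper than one wide band, and a feature need not take part in an interaction to carry it.

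Our contributions are the following:

- We prove that optimal bands are **comparable across all features** when there are enough experts. The constant is independent of the distribution, the loss, the penalty weight and the number of features (Theorem 1).
- We reduce the two-feature problem to a convex program and identify each band width with a conditional mean absolute error (Theorem 2).
- For a fixed number of experts, we show that noise columns absorb any interaction (Theorem 3), and we solve two examples exactly (Theorem 4).
- We disprove the monotonicity assertion in Theorem 3 of Xiong et al. (2026), by an asymptotically maximal margin (Theorem 5).

## 2 NEURAL ADDITIVE EXPERTS AND THEIR BANDS

### 2.1 Experts and Gates

The features $X_1,\dots,X_n$ and the response $Y$ take values in compact subsets of $\mathbb R$. Their joint law is arbitrary and may be the empirical law of a training set. An NAE with $K\ge2$ experts per feature predicts

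$$
\hat y(x)=\omega_0+\sum_{i=1}^n o_i(x),\qquad o_i(x)=\sum_{k=1}^K r_{ik}(x)\,g_{ik}(x_i),\qquad r_{ik}(x)\propto\exp\Big(\sum_{j=1}^n a_{ikj}(x_j)\Big),
$$

where $\sum_k r_{ik}=1$. We call $o_i$ the *head* of feature $i$. The functions $g_{ik}$ and $a_{ikj}$ are arbitrary continuous functions. This is the densely routed model analyzed by Xiong et al., with no restriction on the latent dimension.

### 2.2 Training Objective

Write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$. Let $\bar g_i=\frac1K\sum_k g_{ik}$ and $d_i=(g_{ik}-\bar g_i)_{k\le K}$. For a continuous loss $\ell\ge0$ and a weight $\lambda>0$, the NAE objective is

$$
J=\mathbb E\,\ell(Y,\hat y(X))+\tau\sum_{i=1}^n P_i,\qquad P_i=\mathbb E|d_i(X_i)|^2,\qquad \tau=\frac{\lambda}{nK}. \tag{1}
$$

For fixed $\tau$, let $J_K^*$ be the infimum of $J$ with $K$ experts, and let $J_\infty^*=\inf_K J_K^*$. Gates may saturate, so the infimum need not be attained. We therefore state results in terms of optimality gaps, or for *minimizing sequences*, along which $J\to J_K^*$.

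### 2.3 Bands and the Additivity Score

The band of feature $i$ runs from $l_i=\min_k g_{ik}$ to $u_i=\max_k g_{ik}$. Its *width* $w_i=u_i-l_i$ is a function of $x_i$. The two extreme experts alone give

$$
|d_i|^2\ge w_i^2/2. \tag{2}
$$

For a fixed $\delta>0$, the additivity score of Xiong et al. is

$$
A=\frac1n\sum_{i=1}^n A_i,\qquad A_i=\frac{\operatorname{Var}(\mathbb E[o_i\mid X_i])+\delta}{\operatorname{Var}(o_i)+\delta}.
$$

Since $\operatorname{Var}(o_i\mid X_i)\le w_i^2/4$,

$$
A_i\ge1-\|w_i\|^2/(4\delta). \tag{3}
$$

## 3 THEORETICAL ANALYSIS OF THE PENALTY

This section treats arbitrary distributions. Full proofs are in Appendix A.

**Model classes.** Our constructions use *generalized* models. These have bounded measurable experts and gates $r_{ik}\propto\prod_j\alpha_{ikj}(x_j)$, where the factors are bounded, measurable and nonnegative, and the normalizer is almost surely positive.

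**Lemma 1 (Comparison of model classes).** *Fix $\tau$.*

*(a) Every generalized model with at most $K$ experts per head has $J\ge J_K^*$. In particular, $J_K^*$ decreases to $J_\infty^*$.*

*(b) If $X$ takes at most $N$ values, then $J_K^*=J_\infty^*$ for all $K\ge N+1$.*

### 3.1 Comparable bands with many experts

The penalty counts how many experts deviate from the mean, so a complicated head might seem expensive. In fact one deviating expert is enough. The others can share a single value and serve only to shape the gate.

**Lemma 2 (One deviating expert).** *Let $l(x_i)\le o(x)\le u(x_i)$ be continuous functions. Then $o$ is a uniform limit of generalized heads for feature $i$ with band $[l,u]$ and $P_i\le\|u-l\|^2$.*

Together with (2), this shows that the price of a band is its squared width, up to a factor of two, whatever is computed inside it.

**Theorem 1 (Band sharing).** *For every NAE and all features $i,j$,*

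$$
\mathbb E\,w_i\le(2+\sqrt3)\,\|w_j\|+\sqrt{6\,(J-J_\infty^*)/\tau}.
$$

*Proof sketch.* Remove a strip of width at most $c$ from band $i$. Lemma 2 lets head $j$ compute the removed part at the cost of widening its own band by $c$. Optimize the change in penalty over $c$. ∎

At fixed $\tau$, the last term vanishes as $K\to\infty$ and the optimization error tends to zero. On a finite support, it vanishes along minimizing sequences as soon as $K\ge N+1$, for every $\lambda$. Even a constant column then receives more than a quarter of the largest mean width.

The theorem also turns any gain in accuracy into a lower bound on every band. Suppose $\ell$ is $L$-Lipschitz in the prediction, as the logistic loss is, and the NAE's risk is $\Delta$ below the best GAM risk. Replacing each head by the midpoint of its band gives a GAM, so $\Delta\le\frac L2\sum_i\mathbb E w_i$. Hence, for **every** feature $j$,

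$$
\|w_j\|\ge(2-\sqrt3)\Big(\frac{2\Delta}{nL}-\sqrt{6\,(J-J_\infty^*)/\tau}\Big).
$$

### 3.2 Exact equality for two features

For two features we can say exactly what a band displays.

**Theorem 2 (Bands are error plots).** *Let $n=2$, use squared loss, and put $f=\mathbb E[Y\mid X]$. For bounded measurable $l_i\le u_i$, define the convex functional*

$$
F(l,u)=\|(f-u_1-u_2)_+\|^2+\|(l_1+l_2-f)_+\|^2+\frac\tau2\sum_{i=1}^2\|u_i-l_i\|^2.
$$

*Then $J_\infty^*=\|Y-f\|^2+\inf F$. Moreover, every NAE satisfies, for $i=1,2$,*

$$
\Big\|\,\tau w_i-\mathbb E\big[\,|f-\hat y|\,\big|\,X_i\big]\Big\|\le\sqrt{(3+2\tau)(J-J_\infty^*)}.
$$

*Proof sketch.* With two features, the cost in (2) can be attained for any head. The inequality is the first-order condition for $F$, made quantitative by one gradient step. ∎

As $J\to J^*_\infty$, both mean widths therefore agree with $\mathbb E|f-\hat y|/\tau$, however asymmetric the target is. A band is wide exactly where the penalized model misses the regression function.

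### 3.3 A fixed number of experts

Lemma 2 may need many experts. A weaker transfer needs no additional ones.

**Lemma 3 (Transfer to an idle head).** *Suppose an NAE has $w_j\equiv0$, and let $i\ne j$. There is a generalized model with the same $K$ and the same predictions in which $\sum_h P_h$ is smaller by at least $(\mathbb E w_i)^2/(32K)$.*

For an $L$-Lipschitz loss, making head $j$ idle by moving it to its midpoint costs at most $\frac L2\mathbb E w_j$. Lemma 3 then gives, for all $i\neq j$,

$$
(\mathbb E w_i)^2\le\frac{32K}{\tau}\Big(\frac L2\,\mathbb E w_j+J-J_K^*\Big).
$$

So at an optimum, for every $K$, either all bands vanish almost surely or none does. Applying the lemma to one new column at a time gives a stronger conclusion.

**Theorem 3 (Appended columns absorb any interaction).** *Fix $K$, $\lambda$, a loss, and a sequence of features $X_1,X_2,\dots$. For each $n$, take an NAE on the first $n$ features whose objective is within $\eta_n$ of its infimum $V_n$, where $\sum_n\eta_n<\infty$. Let $b_n=\max_{i\le n}\mathbb E w_i$ in this model. Then*

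$$
\sum_{n\ge1}\frac{b_n^2}{n+1}\le\frac{32K^2}{\lambda}\Big(V_1+\sum_n\eta_n\Big).
$$

*In particular, $b_n\to0$ along a set of integers of density one. If the loss is squared and $\mathbb E[Y\mid X_1,X_2,\dots]=f(X_1,\dots,X_m)$, then also $\|\hat y-f\|\to0$ and $A\to1$.*

*Proof sketch.* Each new column lowers the optimum by the saving in Lemma 3, and these savings telescope. The new heads also act as the hidden units of a sigmoid network. ∎

In the last case the model learns $f$ and is scored as perfectly additive. Along the density-one set, the heads of the $m$ relevant features become additive in $L^1$, and the interactions are carried by columns that add no information about the regression function.

### 3.4 The role of the square

Two of the failures in this paper, forced sharing and non-monotonicity, have counterparts that hold for an unsquared penalty.

**Proposition 1 (Unsquared widths).** *Replace the penalty in (1) by $\tau\sum_i\|w_i\|$, and let $n\ge2$.*

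*(a) If $X_j$ is independent of $(Y,(X_i)_{i\ne j})$, the infimum over all $K$ is unchanged by requiring $o_j\equiv0$.*

*(b) For squared loss and any $K$, the $L^2$ distance from $\hat y$ to the GAMs has the same limit along all minimizing sequences, and this limit is nonincreasing in $\tau$.*

Part (a) allows ties, so it does not say that the bands identify the interacting features.

## 4 EXACT RESULTS ON SYNTHETIC DATA

We now use squared loss and noiseless responses $Y=f(X)$. Both results rest on the following identity. Full proofs are in Appendix B.

**Lemma 4 (Optimality certificate).** *Let $\rho(X)\in L^2$ satisfy $\mathbb E[\rho\mid X_i]=0$ for all $i$. For any generalized model, put $\mu_i=\mathbb E[\rho\,r_i\mid X_i]\in\mathbb R^K$. Then*

$$
J=2\langle f,\rho\rangle-\|\rho\|^2+\|f-\hat y-\rho\|^2+\tau\sum_i\|d_i-\mu_i/\tau\|^2-\frac1\tau\sum_i\|\mu_i\|^2.
$$

### 4.1 Products with Noise Features

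Let $X_1,\dots,X_m$ be independent uniform signs and $Y=X_1\cdots X_m$. Let the vector of the remaining $n-m$ features be independent of these signs. The first case below uses $K=4$, as do the main experiments of Xiong et al.

**Theorem 4 (Identical widths for signal and noise).** *For every $\lambda>0$, the following limits hold in $L^2$ along every minimizing sequence.*

*(a) If $m=3$ and $K=4$, then for all $i=1,\dots,n$,*

$$
w_i\to\frac{12}{5n+3+4\lambda/n}.
$$

*The noise features' share of $\mathbb E[Y\hat y]=\sum_i\mathbb E[Yo_i]$ tends to $5(n-3)/(5n+3)$.*

*(b) If $m=2$ and $K\ge3$, then $w_1,w_2\to8/(3n+2+8\tau)$, and every other width tends to three quarters of this value.*

*Proof sketch.* Take $\rho$ proportional to $Y$. Maximizing $|\mu_i|$ becomes a finite problem about partitions of a cube of dimension at most three. ∎

In case (a), the widths carry no information about which features interact. For $n\ge7$, most of the interaction is credited to noise. Case (b) shows that the constant in Theorem 1 cannot be lowered below $4/3$.

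### 4.2 Effect of $\lambda$ on the Additivity Score

Theorem 3 of Xiong et al. states that $A$ is nondecreasing in $\lambda$. Their supplement proves that the *penalty term* is nonincreasing, which does not imply this. A larger $\lambda$ can move an interaction from one head into all of them.

**Theorem 5 (Additivity can collapse as $\lambda$ grows).** *Let $n,K\ge2$ and $\delta,\varepsilon>0$. There are a finite dataset and weights $0<\lambda_1<\lambda_2$ such that, along all minimizing sequences,*

$$
\liminf A\ge1-\frac1n-\varepsilon\quad\text{at }\lambda_1,\qquad\qquad \limsup A\le\varepsilon\quad\text{at }\lambda_2.
$$

*Proof sketch.* Feature 1 flags a rare event on which a large interaction occurs. The other features hold noisy copies of the flag. At $\lambda_1$ the model must also fit the points that all the copies miss. Only head 1 can do so cheaply, and it then covers the whole event. At $\lambda_2$ those points are too rare to matter, and all heads share the interaction. ∎

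The same reversal holds for exact minimizers over a sufficiently large bounded parameter box, since these form a minimizing sequence as the box grows.

## 5 RELATED WORK

### 5.1 Additive Models with Interactions

The closest work is Xiong et al. (2026), which supplies the architecture, the penalty, the bands and the score. Its analysis covers expressivity and the dependence of additivity on $\lambda$. Theorem 5 does not affect its additive limit as $\lambda\to\infty$. We know of no earlier analysis of how the penalty divides an interaction among features.

Non-unique decompositions are familiar in related models. Lengerich et al. (2020) resolve them by functional ANOVA, and Kuskova et al. (2026) study identifiability under multiplicative gates. Di Cecco (2026) controls additivity by penalizing mixed differences of the predictor. That penalty depends only on the function computed, so the allocation question studied here does not arise for it.

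### 5.2 Attribution to Irrelevant Features

The dummy axiom requires an unused feature to receive no attribution. Sundararajan and Najmi (2020) show that conditional Shapley values can violate it. Jethani et al. (2021) show that jointly trained feature selectors can encode the prediction in their explanation. The violation found here comes from the regularizer, and it occurs even with independent features.

### 5.3 Quadratic Penalties

Ridge penalties share weight among correlated predictors (Zou and Hastie, 2005), and individual ridge coefficients need not shrink monotonically (Hoerl and Kennard, 1970). These two effects underlie Theorems 1 and 5. In an NAE, sharing needs no correlation, because the gate lets one head imitate another.

The terms $(f-u_1-u_2)_+$ in Theorem 2 have the form of densities in quadratically regularized optimal transport (Lorenz et al., 2021; González-Sanz and Nutz, 2024). Lemma 4 is ridge duality for fixed gates. Proposition 1 uses a penalty in the style of Ravikumar et al. (2009), and part (b) adapts a standard scaling identity for the lasso.

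## 6 CONCLUSION

An NAE's bands always bound the outputs of its heads. At optima of the training objective, however, their widths do not identify which features interact, and the additivity score can move against $\lambda$. These results concern global optimization of (1) with unrestricted encoders. They do not describe the effects of early stopping, dropout or weight decay. The best constant in Theorem 1 lies between $4/3$ and $2+\sqrt3$, and we have not determined it.

## References

- Agarwal, R., et al. (2021). Neural additive models: Interpretable machine learning with neural nets. *NeurIPS*.
- Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2.
- Di Cecco, A. (2026). The quadrilateral loss: Additivity as a measurable behavior of dense neural networks. arXiv:2607.20201.
- González-Sanz, A., and Nutz, M. (2024). Sparsity of quadratically regularized optimal transport: Scalar case. arXiv:2410.03353.
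- Hastie, T., and Tibshirani, R. (1986). Generalized additive models. *Statistical Science* 1.
- Hoerl, A., and Kennard, R. (1970). Ridge regression: Applications to nonorthogonal problems. *Technometrics* 12.
- Jethani, N., Sudarshan, M., Aphinyanaphongs, Y., and Ranganath, R. (2021). Have we learned to explain? *AISTATS*.
- Kuskova, V., Zaytsev, D., and Coppedge, M. (2026). When are neural interaction discoveries real? arXiv:2606.08390.
- Lengerich, B., Tan, S., Chang, C.-H., Hooker, G., and Caruana, R. (2020). Purifying interaction effects with the functional ANOVA. *AISTATS*.
- Lorenz, D., Manns, P., and Meyer, C. (2021). Quadratically regularized optimal transport. *Appl. Math. Optim.* 83.
- Lou, Y., Caruana, R., Gehrke, J., and Hooker, G. (2013). Accurate intelligible models with pairwise interactions. *KDD*.
- McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics*.
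- Ravikumar, P., Lafferty, J., Liu, H., and Wasserman, L. (2009). Sparse additive models. *JRSS B* 71.
- Sundararajan, M., and Najmi, A. (2020). The many Shapley values for model explanation. *ICML*.
- Xiong, G., Sinha, S., and Zhang, A. (2026). Neural Additive Experts: Context-gated experts for controllable model additivity. *AISTATS*; arXiv:2602.10585.
- Zou, H., and Hastie, T. (2005). Regularization and variable selection via the elastic net. *JRSS B* 67.

# Supplementary Materials

## A PROOFS FOR SECTION 3

### Proof of Lemma 1

(a) Pad each head to $K$ experts by adding experts equal to $\bar g_i$ with gate weight zero. This changes neither $o_i$, $w_i$ nor $P_i$.

Every bounded measurable function of $X_j$ is an almost sure limit of uniformly bounded continuous functions. These can be taken strictly positive when the function is nonnegative. Approximating all experts and gate factors in this way gives NAEs whose experts and gates converge boundedly and almost surely. By dominated convergence, their objectives tend to $J$.

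(b) Consider a head with any number of experts and logits $\varphi_k$. The vectors

$$
v_k=\Big(e^{\varphi_k(x)}\big(g_{ik}(x_i)-o_i(x)\big)\Big)_{x\in\operatorname{supp}X}
$$

lie in a space of dimension at most $N$ and sum to zero. By Carathéodory's theorem, $\sum_{k\in I}t_kv_k=0$ for some nonempty $I$ with $|I|\le N+1$ and some $t_k>0$.

Keep only the experts in $I$, and add $\log t_k$ to their logits. The output on the support is unchanged. Since $|d_i|^2=\min_c\sum_k(g_{ik}-c)^2$, deleting experts does not increase $P_i$. Do this for every head and apply (a). ∎

### Proof of Lemma 2

For $\epsilon>0$, let $h=(o-l+\epsilon)/(u-l+\epsilon)$. This function is continuous, takes values in $(0,1]$, and satisfies $|l+(u-l)h-o|\le\epsilon$. Partition the domain into finitely many product boxes $B$ on each of which $h$ is within $\epsilon$ of a constant $h_B\in(0,1]$.

Use one expert equal to $u$, with unnormalized gate weight $1$. For each box, use one expert equal to $l$, with weight $(1/h_B-1)\mathbf 1_B(x)$. These weights are products of univariate factors.

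On $B$ the first expert has normalized weight $h_B$, so the output is $l+(u-l)h_B$. This tends uniformly to $o$ as $\epsilon\to0$. Finally, $|d_i|^2\le\sum_k(g_{ik}-l)^2=(u-l)^2$. ∎

### Proof of Theorem 1

Put $a=\mathbb E w_i$ and $v=\|w_j\|$. We may assume $a>2v$, which forces $i\ne j$. Fix $c>0$.

**(1) Narrow band $i$.** Let $\theta=c/\max(w_i,c)$. Replace $g_{ik}$ by $g_{ik}-\theta(g_{ik}-l_i)$ and keep the gate. The output drops by the continuous function $e=\theta(o_i-l_i)$, which lies in $[0,c]$. The vector $d_i$ is multiplied by $1-\theta$. By (2), $|d_i|^2$ drops by at least

$$
\tfrac12w_i^2\big(1-(1-\theta)^2\big)=\tfrac12\big(w_i^2-(w_i-c)_+^2\big)\ge cw_i-\tfrac12c^2.
$$

**(2) Widen band $j$.** We have $l_j\le o_j+e\le u_j+c$. By Lemma 2, a new head $j$ approximates $o_j+e$ uniformly, with penalty at most $\|w_j+c\|^2\le(v+c)^2$. The old head had penalty at least $v^2/2$, by (2).

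**(3) Compare.** The new predictions are uniformly as close to the old ones as we wish. Lemma 1(a) therefore gives

$$
\frac{J-J_\infty^*}{\tau}\ge ca-\frac{c^2}2+\frac{v^2}2-(v+c)^2=c(a-2v)-\frac{3c^2}2-\frac{v^2}2.
$$

Taking $c=(a-2v)/3$ yields $(a-2v)^2\le3v^2+6(J-J_\infty^*)/\tau$. Take square roots. ∎

### Proof of Theorem 2

Subtracting the constant $\|Y-f\|^2$, we may assume $Y=f$. Absorb $\omega_0$ into the experts of head 1. For given bands, let $\Pi f$ be $f$ clipped to $[l_1+l_2,\,u_1+u_2]$.

**(1) Lower bound.** The prediction lies in this interval, so $(f-\hat y)^2\ge(f-\Pi f)^2+(\Pi f-\hat y)^2$. With (2), this gives

$$
J\ge F(l,u)+\|\Pi f-\hat y\|^2. \tag{4}
$$

**(2) Upper bound.** Given $l_i\le u_i$, put $c_i=(l_i+u_i)/2$ and $s_i=(u_i-l_i)/2$. Then $\Pi f=\sum_i(c_i+s_i\theta)$ for a measurable $\theta(x)\in[-1,1]$. At an arbitrarily small cost in $L^2$, replace $\theta$ by a continuous function with values in $[-1,1]$.

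Partition the domain of $x_1$ into small cells $I_b$, and choose $z_b\in I_b$. For each cell, give head 1 the two experts $c_1\pm s_1\mathbf 1_{I_b}$, with gate weights

$$
\mathbf 1_{I_b}(x_1)\,\frac{1\pm\theta(z_b,x_2)}2.
$$

On $I_b$ the output is $c_1+s_1\theta(z_b,x_2)$, which tends uniformly to $c_1+s_1\theta$ as the cells shrink. At each $x_1$ at most two experts differ from the mean $c_1$, and $|d_1|^2=2s_1^2$. Build head 2 symmetrically.

The objective of this model can be made arbitrarily close to $F(l,u)$. With (4) and Lemma 1(a), this proves $J_\infty^*=\inf F$.

**(3) First-order condition.** Take an NAE and set $\eta_1=F(l,u)-\inf F$ and $\eta_2=\|\Pi f-\hat y\|^2$. By (4), $\eta_1+\eta_2\le J-J_\infty^*$. Define

$$
\rho_+=(f-u_1-u_2)_+,\qquad \rho_-=(l_1+l_2-f)_+,\qquad \alpha_\pm=2\,\mathbb E[\rho_\pm\mid X_i]-\tau w_i.
$$

With $t=1/(2+2\tau)$, replace $u_i$ by $u_i+t\alpha_+$ and $l_i$ by $l_i-t\alpha_-$. The new width is at least $(1-2t\tau)w_i\ge0$, so the new bands are admissible. Since $(z-h)_+^2\le z_+^2-2z_+h+h^2$, the value of $F$ drops by at least

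$$
\big(t-(1+\tau)t^2\big)\big(\|\alpha_+\|^2+\|\alpha_-\|^2\big)=\frac{\|\alpha_+\|^2+\|\alpha_-\|^2}{4(1+\tau)}.
$$

This is at most $\eta_1$. Because $\rho_++\rho_-=|f-\Pi f|$,

$$
\big\|\mathbb E[\,|f-\Pi f|\mid X_i]-\tau w_i\big\|=\tfrac12\|\alpha_++\alpha_-\|\le\sqrt{(2+2\tau)\eta_1}.
$$

Replacing $\Pi f$ by $\hat y$ adds at most $\sqrt{\eta_2}$. The Cauchy–Schwarz inequality finishes the proof. ∎

### Proof of Lemma 3

Let $\sigma$ be uniform on $\{\pm1\}^K$. For any $d\in\mathbb R^K$,

$$
\mathbb E_\sigma(d\cdot\sigma)_+=\tfrac12\mathbb E_\sigma|d\cdot\sigma|\ge\tfrac12\max_k|d_k|.
$$

Since $\max_k|d_{ik}|\ge w_i/2$, some fixed $\sigma$ has $\mathbb E(d_i\cdot\sigma)_+\ge\mathbb E w_i/4$. Put

$$
S=\{x_i:d_i(x_i)\cdot\sigma>0\},\qquad v=\tfrac12\,\mathbb E[d_i\mathbf 1_S].
$$

The entries of $v$ sum to zero, and $|v|\ge v\cdot\sigma/\sqrt K\ge\mathbb E w_i/(8\sqrt K)$.

Subtract $v_k\mathbf 1_S+v_1\mathbf 1_{S^c}$ from $g_{ik}$, and add the constant $v_k$ to $g_{jk}$. Give head $j$ the gate of head $i$, with the unnormalized weights of experts $k\ge2$ multiplied by $\mathbf 1_S(x_i)$. On $S$, the amount $r_i\cdot v$ moves from head $i$ to head $j$. Off $S$, the amount $v_1$ moves. The predictions are unchanged, and $P_i+P_j$ changes by

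$$
-2v\cdot\mathbb E[d_i\mathbf 1_S]+\big(\mathbb P(X_i\in S)+1\big)|v|^2\le-2|v|^2\le-\frac{(\mathbb E w_i)^2}{32K}.\qquad\blacksquare
$$

### Proof of Theorem 3

**(1) The bands.** Let $\tau_n=\lambda/(nK)$. Add a zero head for $X_{n+1}$ to the $n$-th model, and apply Lemma 3 to a head of largest mean width. Since $\tau_{n+1}\le\tau_n$, Lemma 1(a) gives

$$
V_{n+1}\le V_n+\eta_n-\frac{\lambda\,b_n^2}{32K^2(n+1)}.
$$

Sum over $n$ and use $V_n\ge0$. Kronecker's lemma then gives $\frac1N\sum_{n\le N}b_n^2\to0$, which implies $b_n\to0$ along a set of density one.

**(2) The fit.** Under the additional assumptions,

$$
J=\|Y-f\|^2+\|f-\hat y\|^2+\tau_n\sum_iP_i.
$$

Finite linear combinations of the functions $(1+e^{-\beta\cdot x-\gamma})^{-1}$ are uniformly dense in the continuous functions on a compact subset of $\mathbb R^m$ (Cybenko, 1989). They are therefore dense in $L^2$. Fix such a combination close to $f$.

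A term with coefficient $c$ is a head with experts $(c,0,\dots,0)$ and logits $(\beta\cdot x+\gamma+\log(K-1),0,\dots,0)$. For large $n$ the combination is thus an NAE, and its penalty is $O(\tau_n)$. Hence $V_n\to\|Y-f\|^2$.

It follows that $\|f-\hat y\|\to0$ and $\frac1n\sum_iP_i\to0$. By (2) and (3), $1-A\le\sum_iP_i/(2n\delta)\to0$. ∎

### Proof of Proposition 1

The proof of Lemma 1(a) applies equally to the new penalty.

(a) Let $R(z)$ be the risk after fixing $x_j=z$ throughout the model. By independence, the original risk is $\mathbb E R(X_j)$. So some $z$ satisfies

$$
R(z)+\tau w_j(z)\le\mathbb E R(X_j)+\tau\|w_j\|.
$$

With $x_j=z$, head $j$ takes values in a fixed interval of length $w_j(z)$. By Lemma 2, another head $i$ can absorb it with arbitrarily small uniform error. This increases $\|w_i\|$ by at most $w_j(z)$. Set all experts of head $j$ to zero.

(b) Let $Q$ be the orthogonal projection onto the complement of the GAMs in $L^2$, and let $V(\tau)$ be the new infimum. For a given model, put

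$$
\phi(t)=\|QY-tQ\hat y\|^2+t\tau\sum_i\|w_i\|,\qquad t\ge0.
$$

We can scale all experts by $t$ and add any GAM at no further cost, so $\phi(t)\ge V(\tau)$. Also, $\phi(1)$ is at most the model's objective. Along a minimizing sequence, $\phi(1)\to V(\tau)$ and $\phi''=2\|Q\hat y\|^2$ is bounded, so $\phi'(1)\to0$.

The identity $\phi(1)=\|QY\|^2-\|Q\hat y\|^2+\phi'(1)$ now gives $\|Q\hat y\|^2\to\|QY\|^2-V(\tau)$. The function $V$ is nondecreasing. ∎

## B PROOFS FOR SECTION 4

### Proof of Lemma 4

We have $\hat y=\omega_0+\sum_i\bar g_i+\sum_ir_i\cdot d_i$, and $\rho$ is orthogonal to additive functions. Hence $\langle\hat y,\rho\rangle=\sum_i\langle d_i,\mu_i\rangle$. Substitute this into

$$
\|f-\hat y\|^2=\|f-\hat y-\rho\|^2+2\langle f-\hat y,\rho\rangle-\|\rho\|^2,
$$

add the penalty, and complete the square in each $d_i$. ∎

### Proof of Theorem 4

**(1) A finite problem.** Consider partitions $(C_1,\dots,C_K)$ of $\{\pm1\}^q$ whose cells have pairwise disjoint convex hulls. Empty cells are allowed. Let $\mathcal F_q$ be the finite set of the resulting vectors

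$$
M=\Big(2^{-q}\sum_{x\in C_k}x_1\cdots x_q\Big)_{k\le K}.
$$

It is closed under negation, by reflecting one coordinate. Let $G_q$ be the maximum of $|M|^2$ on $\mathcal F_q$, and let $\mathcal M_q$ be the set of maximizers. We claim the following, up to order, sign and zero entries.

| Case | Maximizer | $G_q$ | $\max_kM_k-\min_kM_k$ |
|---|---|---|---|
| $q=1$ | $(1,-1)/2$ | $1/2$ | $1$ |
| $q=2$, $K\ge3$ | $(1,-2,1)/4$ | $3/8$ | $3/4$ |
| $q=3$, $K=4$ | $(1,-3,3,-1)/8$ | $5/16$ | $3/4$ |

The entries of $2^qM$ are integers. The positive ones sum to at most $2^{q-1}$, and so do the absolute values of the negative ones. This settles $q=1$. For $q=2$, it remains to exclude $(2,-2)$, which is impossible because the diagonals of a square cross.

For $q=3$, an entry $\pm4$ would make one cell an entire parity class. Two of the other four vertices would then share one of the remaining three cells. They span a diagonal of a face whose other diagonal has both ends in the first cell, a contradiction. So all entries have absolute value at most $3$. The squares of the positive entries therefore sum to at most $10$, with equality only for $(3,1)$. The same holds for the negative entries.

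Each listed vector is attained by partitioning the cube according to $s=x_1+\dots+x_q$. This partition is the limit, as $t\to\infty$, of the gates with logits $t(2cs-c^2)$ for $c=-q,-q+2,\dots,q$, where any unused experts have logit $-t$. For $q=1,2,3$, the function $\sum_kM_k\mathbf 1_{C_k}$ is respectively

$$
\tfrac12x_1,\qquad \tfrac38x_1x_2-\tfrac18,\qquad \tfrac5{16}x_1x_2x_3-\tfrac1{16}(x_1+x_2+x_3). \tag{5}
$$

**(2) Soft gates.** Put $q_i=m-1$ for $i\le m$ and $q_i=m$ otherwise. Let $\nu_i=\mathbb E[Yr_i\mid X_i]$. Conditionally on $X_i$ and the noise features, the logits are affine functions of the remaining $q_i$ signs.

A softmax is the law of the largest logit's index after adding independent standard Gumbel variables (McFadden, 1974). Use the same Gumbel variables at every vertex of the cube. Almost surely, the resulting cells are pairwise strictly separated by hyperplanes. Hence $\nu_i\in\operatorname{conv}\mathcal F_{q_i}$.

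If $\nu=\mathbb EM$ for a random $M\in\mathcal F_q$, then

$$
G_q-|\nu|^2=\mathbb E\big(G_q-|M|^2\big)+\mathbb E|M-\nu|^2\ge c_0\operatorname{dist}(\nu,\mathcal M_q)^2 \tag{6}
$$

for a constant $c_0>0$. The inequality follows from the finiteness of $\mathcal F_q$ and the triangle inequality.

**(3) The certificate.** Put $\Gamma=\sum_iG_{q_i}$ and $\kappa=1/(\Gamma+\tau)$. Lemma 4 with $\rho=\kappa\tau Y$ gives

$$
J=\kappa\tau+\|\kappa\Gamma Y-\hat y\|^2+\tau\sum_i\|d_i-\kappa\nu_i\|^2+\kappa^2\tau\sum_i\mathbb E\big(G_{q_i}-|\nu_i|^2\big). \tag{7}
$$

The last three terms are nonnegative, and they can be made to vanish together. Use the limiting gates from step (1). Take $d_i=\kappa x_iM$ for $i\le m$ and $d_i=\kappa M$ otherwise, with the corresponding maximizers $M$. Then $d_i=\kappa\nu_i$. By (5), $\sum_ir_i\cdot d_i$ equals $\kappa\Gamma Y$ plus an additive function, which the unpenalized means $\bar g_i$ cancel.

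Thus $J_K^*=\kappa\tau$, and the last three terms of (7) tend to zero along every minimizing sequence. By (6), the distance from $d_i$ to $\kappa\mathcal M_{q_i}$ tends to zero in $L^2$. So $w_i$ tends to $\kappa$ times the last column of the table, and $\mathbb E[Yo_i]=\langle d_i,\nu_i\rangle\to\kappa G_{q_i}$.

Finally, $\Gamma=(5n+3)/16$ for $m=3$ and $\Gamma=(3n+2)/8$ for $m=2$. These give the stated values. ∎

### Proof of Theorem 5

Fix $B>0$ with $B^2>\delta/\varepsilon$. Let $p$ be a small positive rational number and $\kappa=B/\sqrt p$. Constants in $O(\cdot)$ depend only on $n$ and $B$.

**(1) The data.** Let $Z_1$ be Bernoulli$(p)$. For $j\ge2$, let $Z_j$ be $Z_1$ times an independent Bernoulli$(1-p)$ variable. Let $\chi,\zeta_2,\dots,\zeta_n$ be independent uniform signs, independent of $Z$. The features are the following finite-valued variables, coded as real numbers:

$$
X_1=(Z_1,\zeta_2,\dots,\zeta_n),\qquad X_j=(Z_j,\chi\zeta_j)\quad(j\ge2).
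$$

Define

$$
R=\kappa\Big(p+nZ_1-\sum_{j\ge2}Z_j\Big)>0,\qquad s_i=\mathbb E[R\mid Z_i],\qquad Y=\Big(R+\sum_is_i\Big)\chi.
$$

All probabilities are rational, so this is the empirical law of a finite dataset. Given $Z_i=1$, all coordinates of $Z$ equal $1$ with probability $1-O(p)$. Given $Z_i=0$, all equal $0$ with probability $1-O(p^2)$. Hence, uniformly,

$$
s_i=\kappa\big(Z_i+O(p)\big),\qquad \|s_i\|^2=B^2+O(p). \tag{8}
$$

We use three properties of this law.

*(i) For each $i$, the sign $\chi$ is independent of $(Z,X_i)$, and the sign coordinates of $X_i$ are independent of $Z$.* This is immediate from the construction.

*(ii) For any $t(Z_i)$, a generalized head $i$ can output $t(Z_i)\chi$ with $P_i=2\|t\|^2$.* Write $\chi=\xi\xi'$, where the sign $\xi$ is read from $X_i$ and the sign $\xi'$ from one other feature. Use the experts $(t\xi,-t\xi,0,\dots,0)$, and choose between the first two according to $\xi'$.

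*(iii) If $\sum_ia_i(X_i)$ is constant on the support, then so is each $a_i(X_i)$.* Varying $Z_j$ while $Z_1=1$ shows that $a_j=\alpha_j+\beta_j\chi\zeta_j$ for $j\ge2$. Flipping $\chi$ gives $\sum_j\beta_j\zeta_j=0$ for all $\zeta$, so every $\beta_j$ is zero. Then $a_1$ is constant too.

**(2) The large penalty.** Take $\tau=1/2$, so that $\lambda_2=nK/2$. By (i), Lemma 4 applies with $\rho=R\chi$. The entries of $\mu_i$ sum to zero, and their absolute values sum to at most $\mathbb E[R\mid X_i]=s_i$. Thus $\max_k|\mu_{ik}|\le s_i/2$ and $2|\mu_i|^2\le s_i^2$. For a constant $C$ independent of the model,

$$
J=C+\Big\|\sum_is_i\chi-\hat y\Big\|^2+\frac12\sum_i\|d_i-2\mu_i\|^2+\sum_i\big(\|s_i\|^2-2\|\mu_i\|^2\big).
$$

The heads from (ii) with $t=s_i$ have $\mu_i=(s_i\xi,-s_i\xi,0,\dots,0)/2$, so they make all three nonnegative terms vanish. By Lemma 1(a), $J_K^*=C$. The three terms therefore tend to zero along every minimizing sequence.

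Put $H_i=2r_i\cdot\mu_i$. Then $|H_i|\le s_i$, and

$$
\mathbb E\big[R\,(s_i-\chi H_i)\big]=\|s_i\|^2-2\|\mu_i\|^2\to0.
$$

The integrand is nonnegative, $R>0$, and the support is finite. Hence $H_i\to s_i\chi$, and so $r_i\cdot d_i\to s_i\chi$.

Since $\hat y\to\sum_is_i\chi$, we get $\omega_0+\sum_i\bar g_i\to0$. By (iii) and finite dimensionality, $\bar g_i-\mathbb E\bar g_i\to0$ for each $i$. Thus $o_i-\mathbb Eo_i\to s_i\chi$, whose conditional mean given $X_i$ is zero. By (8),

$$
A_i\to\frac{\delta}{\|s_i\|^2+\delta}\le\varepsilon
$$

for every $i$, once $p$ is small.

**(3) The small penalty.** Take $\tau=p^n$, so that $\lambda_1=nKp^n<\lambda_2$. We can write $Y=\sum_it_i(Z_i)\chi$ with

$$
t_1=s_1+\kappa(p+nZ_1),\qquad t_j=s_j-\kappa Z_j\quad(j\ge2).
$$

By (8), $T:=\sum_i\|t_i\|^2=(n+1)^2B^2+O(p)$. Property (ii) gives $J_K^*\le2\tau T$. Far enough along a minimizing sequence, $J\le2\tau(T+p)$. With $h_i=w_i/2$, this and (2) give

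$$
\|Y-\hat y\|^2=O(p^n),\qquad \sum_i\|h_i\|^2\le(n+1)^2B^2+O(p). \tag{9}
$$

The event $D=\{Z=(1,0,\dots,0)\}$ has probability $p^n$, and on it $\chi Y=\kappa(n+1+O(p))$. The first bound in (9) therefore gives

$$
\mathbb E[\chi\hat y\mid D]\ge(n+1)\kappa-O(1).
$$

Each $o_i$ is within $h_i$ of the midpoint of its band. By (i), $\chi$ times that midpoint has mean zero on $D$, and the law of $X_i$ given $D$ is its law given the value of $Z_i$ on $D$. The Cauchy–Schwarz inequality gives

$$
\mathbb E[\chi\hat y\mid D]\le\mathbb E[h_1\mid Z_1=1]+\sum_{j\ge2}\mathbb E[h_j\mid Z_j=0]\le\frac{\|h_1\|}{\sqrt p}+\sum_{j\ge2}\frac{\|h_j\|}{\sqrt{1-p}}.
$$

The last sum is $O(1)$ by (9), so $\|h_1\|\ge(n+1)B-O(\sqrt p)$. Using (9) again, $\sum_{j\ge2}\|h_j\|^2=O(\sqrt p)$. By (3), $A_j\ge1-\varepsilon$ for every $j\ge2$ once $p$ is small. Therefore $A\ge1-1/n-\varepsilon$. ∎
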